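\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A sharp uniqueness threshold for coupled growth and diffusion
on time-evolving manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A morphogen deforms the surface on which it spreads, and the deformation alters
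the spreading. Rossi, Pouradier Duteil, Yakoby and Piccoli described this feedback
by a heat equation on a manifold carried by a signal-dependent vector field.
They proved uniqueness when the field does not depend on the signal.

In this paper, we treat the coupled problem, starting from any smooth closed
connected submanifold of $\R^d$ and any probability measure on it. The field may
depend on time and is Lipschitz in space and in the Wasserstein distance $W_p$,
$1\le p<\infty$. Its spatial gradient has a concave modulus of continuity $\omega$,
uniformly in time and in the signal. We prove that global solutions exist, and that
they are unique for every such field if and only if
$\int_0^1(r\,\omega(r)^2)^{-1/3}dr=\infty$. In particular, uniqueness holds for
fields with a uniformly Lipschitz gradient, and can fail for fields with a uniformly
H\"older gradient of any exponent less than one.
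\end{abstract}

\section*{INTRODUCTION}

During development, signaling molecules diffuse along tissues whose growth they
regulate. The egg chamber of \emph{Drosophila} is an example, and it motivated the
\emph{Developmental Partial Differential Equations} of \cite{PRBP}. In the version
of Rossi, Pouradier Duteil, Yakoby and Piccoli \cite{RPYP}, the signal is a
probability measure $\mu_t$ on a manifold $\M_t\subset\R^d$. The manifold moves
with a velocity $v[\mu_t]$, and
\begin{equation}\label{e-main}
\partial_t\mu_t+\nabla\cdot(v[\mu_t]\mu_t)=\Delta_t\mu_t,
\end{equation}
where $\Delta_t$ is the Laplace--Beltrami operator of $\M_t$. The field is Lipschitz
in space and with respect to the Wasserstein distance. In \cite{RPYP}, existence is
derived from a splitting scheme and Ricci curvature bounds. The uniqueness theorem
of that paper assumes that $v$ does not depend on $\mu$, in which case
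\eqref{e-main} is linear.

Linear equations on prescribed moving surfaces are well understood, see \cite{AES}.
The closest result we know for a coupled problem is due to Hsieh, Arguill\`ere,
Charon and Younes \cite{HACY}. They prove global existence and uniqueness for a
reaction-diffusion equation on a moving open set, with $L^2$ data and velocities
in a Hilbert space embedded in $C^3$. Their model includes reaction and elasticity,
which we do not consider. The difficulty of \eqref{e-main} is a loss of one
derivative: the operator $\Delta_t$ depends on $Dv[\mu]$, while only $v[\mu]$ is
assumed to be Lipschitz in $\mu$. Under a $C^{1,1}$ bound in space, for instance,
$Dv[\mu]$ is in general only $\frac12$-H\"older in $\mu$.

We determine exactly when this loss is harmless. Suppose that the gradients
$Dv[\mu]$ share a concave modulus of continuity $\omega$ in space. We show that
uniqueness holds for all such time-dependent fields if and only if
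\begin{equation}\label{e-crit}
\int_0^1\frac{dr}{\big(r\,\omega(r)^2\big)^{1/3}}=\infty .
\end{equation}
The criterion is the same for every smooth closed connected initial manifold,
every initial probability measure and every $W_p$ with $p<\infty$. It holds for
$\omega(r)=r$ and fails for $\omega(r)=r^\alpha$, $\alpha<1$. If
$\omega(r)=r\log^\alpha(1/r)$ near zero, it holds exactly for $\alpha\le3/2$.

The proof of uniqueness has two main steps. First, two shapes at distance $\eps$
are isometric up to an error $C\omega(\eps)$, once they are suitably
reparametrized. Second, a uniformly small change of the metric has a
proportionally small effect on the heat flow in $W_p$, with a gain of half a time
derivative. When \eqref{e-crit} fails, we wrinkle the manifold at infinitely many
scales and let the signal control the amplitudes of the wrinkles. All flows
involved are Lipschitz, so the mechanism differs from the non-uniqueness for
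non-Osgood velocities studied in \cite{CK}.

Several ideas come from earlier work. The reduction to a fixed manifold is that of
\cite{RPYP}. Condition \eqref{e-crit} is the Gripenberg criterion \cite{Gri,Myd}
for scalar Volterra equations of order $3/2$. Wrinkles and the quadratic effect of
normal slopes on the metric go back to Nash \cite{Nash}, and are combined with
mollification in \cite{CDS}. Our kernel bounds follow the methods of Aronson
\cite{Aro} and Davies \cite{Dav}. Perturbation estimates for heat kernels in other
norms can be found in \cite{CHQZ,KKM}.

Section \ref{s-model} presents the model, states the main theorem and proves
existence through an approximation scheme. Section \ref{s-uniq} proves uniqueness
under \eqref{e-crit}. Section \ref{s-ex} constructs the examples of non-uniqueness.

\section{THE MODEL OF MORPHOGENESIS}\label{s-model}

In this section, we fix the assumptions and the notion of solution, and we prove
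existence. Throughout, $\M\subset\R^d$ is a smooth compact connected embedded
submanifold without boundary, of dimension $m\ge1$. Thus $m<d$. We fix $T>0$ and
$p\in[1,\infty)$.

\subsection{Growth fields and solutions}

We write $\PP(\M)$ for the probability measures on $\M$, $\PP_c(\R^d)$ for the
compactly supported ones on $\R^d$, and $\#$ for the push-forward. The quantity
$W_p^p(\mu,\nu)$ is the minimum of $\int|x-y|^p$ over couplings of $\mu$ and $\nu$.
It is jointly convex, and $W_1\le W_p$, see \cite{AGS}.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ that vanishes exactly at $0$. We consider fields $v[\mu](t,x)\in\R^d$,
measurable in $t$ and $C^1$ in $x$, such that for some $L$
\begin{gather}
|v[\mu](t,x)-v[\nu](t,y)|\le LW_p(\mu,\nu)+L|x-y|,\qquad
|v[\delta_0](t,0)|\le L,\tag{H1}\\
|Dv[\mu](t,x)-Dv[\mu](t,y)|\le L\,\omega(|x-y|),\tag{H2}
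\end{gather}
for all $\mu,\nu\in\PP_c(\R^d)$, $t\in[0,T]$ and $x,y\in\R^d$. The first inequality
is the hypothesis of \cite{RPYP}. Replacing $\omega(r)$ by $\omega(r)+r$ changes
neither this class of fields nor the validity of \eqref{e-crit}, so we assume
$\omega(r)\ge r$. By concavity, $\omega(\lambda r)\le\lambda\omega(r)$ for
$\lambda\ge1$. A map is of class $C^{1,\omega}$ if its differential is bounded and
has modulus $C\omega$.

Given a continuous curve $\mu_t$, let $\phi_t$ be the flow of $v[\mu_t](t,\cdot)$.
Apply Gronwall's lemma to $\partial_tD\phi_t=Dv(\phi_t)D\phi_t$. It shows that
$\phi_t$, $\phi_t^{-1}$ and $\partial_t\phi_t$ are of class $C^{1,\omega}$, with
bounds depending only on $L$ and $T$. Hence the metrics
$g_t(\xi,\xi)=|D\phi_t\,\xi|^2$ on $\M$ are uniformly comparable to the metric of
$\M$, Lipschitz in $t$, and have modulus $C\omega$ in space. We call any family of
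metrics with these three properties \emph{admissible}, and denote its volume
measures by $\vol_t$.

\begin{definition}
A \emph{heat flow} for an admissible family $g$ is a weakly continuous curve
$\nu:[0,T]\to\PP(\M)$ such that $\nu_t=u(t)\vol_t$ for a.e.\ $t$, with
$u\in L^2(\tau,T;H^1(\M))$ for all $\tau>0$, and
\[
\frac{d}{dt}\int f\,d\nu_t=-\int\av{df,du}_{g_t}\,d\vol_t
\qquad\text{for all } f\in C^1(\M),
\]
in the sense of distributions. A \emph{solution} of \eqref{e-main} is a
$W_p$-continuous curve of the form $\mu_t=\phi_t\#\nu_t$, where $\phi_t$ is the flow
of $v[\mu_t]$ and $\nu$ is a heat flow for the metrics induced by $\phi_t$.
\end{definition}

Let $U_t$ be the density of $\mu_t$ on $\M_t=\phi_t(\M)$. Testing with
$f\circ\phi_t$, for $f\in C^\infty(\R^d)$, gives
\[
\frac{d}{dt}\int f\,d\mu_t=\int\nabla f\cdot v[\mu_t]\,d\mu_t
-\int_{\M_t}\nabla_{\M_t}f\cdot\nabla_{\M_t}U_t .
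\]
This is the weak form of \eqref{e-main}, written so that it makes sense on
manifolds that are not $C^2$.

\begin{theorem}\label{t-main}
Let $\M$, $T$ and $p$ be as above, let $\omega$ be a modulus and let
$\mu_0\in\PP(\M)$.
\begin{enumerate}
\item[(i)] For every $v$ satisfying {\rm(H1)--(H2)}, equation \eqref{e-main} has a
solution on $[0,T]$ starting from $\mu_0$.
\item[(ii)] If \eqref{e-crit} holds, this solution is unique. It depends
continuously on $\mu_0\in\PP(\M)$ in $W_p$, uniformly on $[0,T]$.
\item[(iii)] If \eqref{e-crit} fails, there is a bounded time-dependent field
satisfying {\rm(H1)--(H2)}, even with $W_1$ in place of $W_p$, for which two distinct
solutions on $[0,T]$ start from $\mu_0$.
\end{enumerate}
\end{theorem}

\subsection{Heat flow for a time-varying metric}

Here we collect linear estimates. The methods are classical. We give the arguments
because the volume depends on time and because we need almost sharp Gaussian
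exponents. Constants depend on $g$ only through its admissibility bounds.

Let $dx$, $\nabla$ and $\dv$ refer to the smooth metric of $\M$. Write
$\vol_t=J\,dx$ and $A=Jg_t^{-1}$. The forward and backward heat equations are
\begin{equation}\label{e-fb}
\partial_t(Ju)=\dv(A\nabla u),\qquad J\partial_tf+\dv(A\nabla f)=0 .
\end{equation}
The matrix $A$ is symmetric, and $A$ and $J$ are Lipschitz in time. The Galerkin
method therefore gives unique energy solutions for $L^2$ data. For $H^1$ data, they
are bounded in $H^1(\M)$ and have a time derivative in $L^2$. Both equations preserve
nonnegativity, and $\int fu\,d\vol_t$ is constant in time.

Let $\dd$ be the distance of $g_0$, with balls $B(z,\rho)$, and set
$Q_\rho=(t_0-\rho^2,t_0)\times B(z,\rho)$. We write $\av{w}_Q$ for the root mean
square of $w$ on $Q$. We write $[w]_Q$ for its $\frac12$-H\"older seminorm with
respect to the distance $\dd(x,y)+|t-s|^{1/2}$.

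\begin{lemma}\label{l-local}
If $w$ solves the forward equation in $Q_{2\rho}$, with $\rho\le1$, then
\[
\rho\av{\nabla w}_{Q_\rho}+\rho^2\av{\partial_tw}_{Q_\rho}
+\sup_{Q_\rho}|w|+\rho^{1/2}[w]_{Q_\rho}\le C\av{w}_{Q_{2\rho}} .
\]
The same holds for the backward equation, with time reversed.
\end{lemma}

\begin{proof}
Both equations take the form $J\partial_tw+c_0w=\dv(A\nabla w)$ with $c_0$ bounded.
Testing with $\zeta^2w$, for a cutoff $\zeta$, bounds $\nabla w$ on $Q_{3\rho/2}$.
Next test with $\zeta^2\partial_tw$, for a smaller cutoff, and integrate by parts in
time. Since $|\partial_tA|\le C$, we get
\[
\iint_{Q_\rho}|\partial_tw|^2\le C\iint_{Q_{3\rho/2}}
\big(w^2+\rho^{-2}|\nabla w|^2\big).
\]
This test is justified by Steklov averages $w_h$. Indeed, in $L^2$ the commutator
$(A\nabla w)_h-A\nabla w_h$ is $O(h\|\nabla w\|)$, while $\nabla\partial_tw_h$ is
$O(h^{-1}\|\nabla w\|)$.

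For the last two terms, work in a chart and set
$\Phi(r)=\inf_{a\in\R}\{\av{w-a}_{Q_r}+r|a|\}$. We claim that there are
$\theta,r_0\in(0,1)$ such that $\Phi(\theta r)\le\theta^{1/2}\Phi(r)$ for $r\le r_0$.
Fix a small $\theta$, and suppose that the inequality fails along a sequence of
equations, solutions $w_n$ and radii $r_n\to0$. Normalize so that $\Phi(r_n)=1$,
with minimizers $a_n$, and rescale $w_n-a_n$ to $Q_1$. The rescaled equations have
a source of size $O(r_n^2|a_n|)=O(r_n)$. By the two energy estimates, a subsequence
converges in $L^2(Q_{1/2})$ to a solution of a heat equation with constant
coefficients. On $Q_\theta$, this limit is within $C\theta$ of a constant. Hence
$\Phi(\theta r_n)\le C\theta+o(1)$, a contradiction if $C\theta<\theta^{1/2}$.

Iteration gives $\Phi(r)\le C(r/\rho)^{1/2}\av{w}_{Q_{2\rho}}$ around every point of
$Q_\rho$. Campanato's characterization of H\"older functions \cite{Lie} completes
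the proof.
\end{proof}

By Lemma \ref{l-local} and duality, both equations are represented by one
continuous kernel $K(s,x;t,y)\ge0$, $s<t$:
\[
u(t,y)=\int K\,u(s,x)\,d\vol_s(x),\qquad f(s,x)=\int K\,f(t,y)\,d\vol_t(y).
\]
It solves the forward equation in $(t,y)$ and the backward equation in $(s,x)$.
It satisfies the Chapman--Kolmogorov identity, and $\int K\,d\vol_t(y)=1$. Set
\[
\Gamma_a(\tau,x,y)=\tau^{-m/2}\exp\big(-a\,\dd(x,y)^2/4\tau\big).
\]

\begin{lemma}\label{l-gauss}
For $0<a<1<b$ there are $T_0,C>0$ such that, for $0\le s<t\le T_0$,
\[
C^{-1}\Gamma_b(t-s,x,y)\le K(s,x;t,y)\le C\,\Gamma_a(t-s,x,y).
\]
\end{lemma}

\begin{proof}
Put $\tau=t-s$ and $\ell=\dd(x,y)/\sqrt\tau$. For $\psi=\lambda\dd(x,\cdot)$, a
forward solution satisfies
\[
\frac{d}{dt}\int u^2e^{2\psi}d\vol_t\le
\big(2(1+CT_0)\lambda^2+C\big)\int u^2e^{2\psi}d\vol_t .
\]
Optimize in $\lambda\ge0$. Over any subinterval of $[s,t]$, the propagator from
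$L^2(B(x,\sqrt\tau))$ to $L^2(B(y,\sqrt\tau))$ then has norm at most
\[
\mathcal E=C\exp\Big(-\frac{(\ell-2)_+^2}{4(1+CT_0)}\Big).
\]
The forward supremum bound of Lemma \ref{l-local} gives
$\|K(s',\cdot\,;t,y)\|_{L^2(B(x,\sqrt\tau))}\le C\tau^{-m/4}\mathcal E$ for
$s'\in[s,s+\tau/2]$. The backward one then gives $K\le C\tau^{-m/2}\mathcal E$.
This is the upper bound, provided $a(1+CT_0)<1$.

Next fix $R\ge1$. If $T_0$ is small, depending on $R$, then
\begin{equation}\label{e-near}
K\ge\tfrac12(4\pi)^{-m/2}\,\Gamma_1\qquad\text{whenever }\ell\le R+2 .
\end{equation}
Otherwise, take counterexamples with $t_n\to0$. Rescale around $(s_n,x_n)$ by
$\sqrt{t_n-s_n}$, in coordinates where $g_0(x_n)$ is the identity. By the upper
bound and Lemma \ref{l-local}, a subsequence of the rescaled kernels converges
locally uniformly for positive times. The limit solves the Euclidean heat equation,
has unit mass and obeys a Gaussian upper bound. It is therefore the Gauss kernel,
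which is a contradiction.

For general $x,y$, let $n=\max\{1,\lceil\ell^2/R^2\rceil\}$. Cut both $[s,t]$ and a
shortest path from $x$ to $y$ into $n$ equal parts. In the Chapman--Kolmogorov
identity, integrate only over the balls of radius $\sqrt{\tau/n}$ around the
division points. By \eqref{e-near},
\[
K\ge\tau^{-m/2}\big(c\,e^{-(R+2)^2/4}\big)^n,
\]
with $c>0$ independent of $R$. Choose $R$ so that
$c\,e^{-(R+2)^2/4}\ge e^{-bR^2/4}$, and use $n\le1+\ell^2/R^2$.
\end{proof}

It follows that each $\nu_0\in\PP(\M)$ generates exactly one heat flow, with density
$\int K(0,x;t,\cdot)\,d\nu_0(x)$. For uniqueness, represent the flow from a time
$s>0$ and let $s\to0$. The density is continuous and positive for $t>0$. Since
Lemma \ref{l-gauss} can be restarted at any time, we also have
\begin{equation}\label{e-holder}
W_p(\nu_s,\nu_t)\le C|t-s|^{1/2},\qquad
\|u\|_{H^1((\tau,T)\times\M)}\le C_\tau\quad(\tau>0).
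\end{equation}

\subsection{Existence of a solution}\label{s-exist}

We approximate \eqref{e-main} by freezing the signal inside the growth field.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textsc{Scheme.} Let $\tau_n=2^{-n}T$, $\phi^n_0=\Id$
and $\nu^n_0=\mu^n_0=\mu_0$. On each interval $[l\tau_n,(l+1)\tau_n]$:
\begin{enumerate}
\item continue $\phi^n$ as the flow of $v[\mu^n_{l\tau_n}](t,\cdot)$;
\item continue $\nu^n$ as the heat flow of the induced metrics $g^n_t$, and set
$\mu^n_t=\phi^n_t\#\nu^n_t$.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem \ref{t-main}(i)]
By (H1), $|v[\mu](t,x)|\le L(1+|x|+W_p(\mu,\delta_0))$. Gronwall's lemma keeps all
the sets $\phi^n_t(\M)$ in a fixed ball. The maps $\phi^n$ and $D\phi^n$ are locally
equibounded and equicontinuous, and the families $g^n$ are uniformly admissible.

By \eqref{e-holder} and the Arzel\`a--Ascoli theorem, we can pass to a subsequence
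such that $\phi^n$ and $D\phi^n$ converge locally uniformly, $\nu^n$ converges
uniformly in $W_p$, and $u^n$ converges weakly in $H^1((\tau,T)\times\M)$ for each
$\tau>0$. Then $g^n$ converges uniformly, so the limit $\nu$ is a heat flow for the
metrics induced by the limit $\phi$. Moreover $\mu^n_t\to\mu_t:=\phi_t\#\nu_t$
uniformly. By (H1), the frozen fields converge uniformly to $v[\mu_t]$. Hence $\phi$
is the flow of $v[\mu_t]$.
\end{proof}

\section{UNIQUENESS FOR THE COUPLED EQUATION}\label{s-uniq}

In this section, we compare two solutions. We first compare their shapes, then their
signals, and finally combine the two estimates.

\subsection{Reparametrization of nearby shapes}

Let $\phi_t,\tilde\phi_t$ be two flows as in Section \ref{s-model}. Let
$F_t,\tilde F_t$ be their restrictions to $\M$, and $g_t,\tilde g_t$ the induced
metrics. We allow a shift of the time origin, and assume only that $F_0=\tilde F_0$.

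\begin{lemma}\label{l-geom}
Let $\eps$ be a $C^1$ function with $\eps(0)=0$, whose derivative is nondecreasing
and positive for $t>0$. Assume $|\partial_t(\tilde F_t-F_t)|\le\dot\eps(t)$. Then,
for small $t$, there are $C^1$ diffeomorphisms $\Theta_t$ of $\M$, Lipschitz in $t$
and with $\Theta_0=\Id$, such that
\[
|\Theta_t^*g_t-\tilde g_t|\le C\omega(\eps(t)),\qquad
|\partial_t\Theta_t|\le C\dot\eps(t),\qquad
|F_t\circ\Theta_t-\tilde F_t|\le C\eps(t).
\]
\end{lemma}

\begin{proof}
Set $Z=\tilde F-F$, $\delta=\omega(\eps)^{1/2}$ and $r=\eps/\delta$. For small $t>0$
we have $\delta\le1$, hence $r\ge\eps$, and concavity gives
\[
r\le\omega(r)\le\delta,\qquad \eps\le\delta^2,\qquad |\dot r|/r\le\dot\eps/\eps .
\]
We have $|Z|\le\eps$. Taylor's formula along geodesics of $\M$ of length $r$ yields
$|dZ|\le C(\eps/r+\omega(r))\le C\delta$.

Let $H=(dF^\top dF)^{-1}dF^\top:\R^d\to T_x\M$, viewed as a $d\times d$ matrix. Then
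$P=dF\,H$ is the orthogonal projection onto $dF(T_x\M)$. Let $\pi$ be the smooth
nearest-point projection onto $\M$, and let $H^r$ be the mollification of $H\circ\pi$
at scale $r$. On $\M$,
\[
|H^r-H|\le C\omega(r),\qquad |dH^r|+|\partial_rH^r|\le C\omega(r)/r,
\]
and the time derivative of $H^r$ at fixed $r$ is bounded. Define
\[
X=H^{r}Z,\qquad \Theta_t(x)=\pi(x+X(t,x)).
\]
The bounds above and $\eps\le t\dot\eps$ give
\[
|X|\le C\eps,\qquad dX=H\,dZ+O(\delta^2),\qquad
|\partial_tX|\le C(\dot\eps+\eps+\delta\dot\eps)\le C\dot\eps .
\]
The second and third estimates of the lemma follow.

Since $D\pi(x)$ is the identity on $T_x\M$, a unit vector $\xi\in T_x\M$ satisfies
$d\Theta\,\xi=\xi+H\,dZ\,\xi+O(\delta^2)$. In particular $\Theta-\Id$ has Lipschitz
constant $O(\delta)$. Thus $\Theta$ is an injective immersion of the closed connected
manifold $\M$ into itself, hence a diffeomorphism. Using
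$D\phi(\Theta x)=D\phi(x)+O(\omega(\eps))$, we obtain
\begin{align*}
d(F\circ\Theta)\xi&=dF\,\xi+P\,dZ\,\xi+O(\delta^2),\\
d\tilde F\,\xi&=dF\,\xi+P\,dZ\,\xi+(\Id-P)\,dZ\,\xi .
\end{align*}
The last term has size $O(\delta)$ and is orthogonal to the two terms before it.
The squared lengths of the two vectors therefore differ by
$O(\delta^2)=O(\omega(\eps))$.
\end{proof}

\subsection{Wasserstein stability of the heat flow}

We pass from a dual estimate to $W_p$ by the following comparison, of the type proved
in \cite{Pey,Led}.

\begin{lemma}\label{l-dual}
Let $G,h$ be positive continuous functions on $\M$. Let $\sigma_0,\sigma_1$ be
probability densities with $\sigma_0\ge h$. If
$|\int\psi(\sigma_1-\sigma_0)\,dx|\le\int G|\nabla\psi|\,dx$ for all smooth $\psi$,
then
\[
W_p(\sigma_0,\sigma_1)\le p\Big(\int G^ph^{1-p}dx\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
For $p=1$ this is Kantorovich duality. For $p>1$, the Hahn--Banach theorem gives a
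tangent field $V$ with $|V|\le G$ and $\sigma_1-\sigma_0=-\dv V$. The curve
$\sigma_\theta=(1-\theta)\sigma_0+\theta\sigma_1\ge(1-\theta)h$ solves the continuity
equation with velocity $V/\sigma_\theta$. Its $W_p$-speed is at most the
$L^p(\sigma_\theta)$ norm of this velocity \cite[Thm.~8.3.1]{AGS}. Integrate, using
$\int_0^1(1-\theta)^{1/p-1}d\theta=p$.
\end{proof}

The next estimate involves no spatial derivative of the metrics, and in particular no
curvature bound.

\begin{proposition}\label{p-stab}
Let $g,\tilde g$ be admissible with $g_0=\tilde g_0$, and let $\nu,\tilde\nu$ be their
heat flows from a common initial measure. There are $T_1,C>0$, depending only on
$\M$, $p$, $\omega$ and the admissibility bounds, with the following property. Let
$t\le T_1$. Let $\Theta_s$, $0\le s\le t$, be $C^1$ diffeomorphisms of $\M$, Lipschitz
in $s$, with $\Theta_0=\Id$ and
\[
(1-\eta(s))\tilde g_s\le\Theta_s^*g_s\le(1+\eta(s))\tilde g_s,\qquad
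|\partial_s\Theta_s|\le\beta(s),
\]
where $\eta\le\frac12$ and $\beta\le1$ are nondecreasing. Then
\[
W_p(\nu_t,\Theta_t\#\tilde\nu_t)\le CE,\qquad
E:=\int_0^t\Big(\frac{\eta(s)}{\sqrt{t-s}}+\beta(s)\Big)ds .
\]
\end{proposition}

\begin{proof}
By linearity of the heat flows and convexity of $W_p^p$, we may assume that the
initial measure is $\delta_x$. Fix $0<a<a_1<a_2<1<b$ with $pa>(p-1)b$. Choose
$T_1\le1$ so that Lemma \ref{l-gauss} holds for both families with exponents $a_2$
and $b$. We will show that, for smooth $\psi$,
\begin{equation}\label{e-goal}
\mathcal I:=\Big|\int\psi\,d(\Theta_t\#\tilde\nu_t-\nu_t)\Big|
\le CE\int\Gamma_a(t,x,y)|\nabla\psi(y)|\,dy .
\end{equation}
The density of $\nu_t$ is at least $C^{-1}\Gamma_b$, and
$\int\Gamma_a^p\Gamma_b^{1-p}dy\le C$. So \eqref{e-goal} and Lemma \ref{l-dual} prove
the proposition.

\emph{Step 1: duality.} Let $f$ solve the backward equation for $g$ with $f(t)=\psi$.
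Let $\tilde u$ be the density of $\tilde\nu$ with respect to $\vol_{\tilde g}$. The
map $(s,z)\mapsto(s,\Theta_sz)$ is bi-Lipschitz, so
$\hat f(s,z)=f(s,\Theta_sz)$ belongs to $H^1((0,t)\times\M)$. The equation for
$\tilde u$ gives
\[
\frac{d}{ds}\int\hat f\,d\tilde\nu_s
=\int\big((\partial_sf)\circ\Theta+df(\partial_s\Theta)\big)\tilde u\,d\vol_{\tilde g}
-\int\av{d\hat f,d\tilde u}_{\tilde g}\,d\vol_{\tilde g}.
\]
With $\hat g=\Theta_s^*g_s$, the equation for $f$ gives, for a.e.\ $s$,
\[
0=\int\big((\partial_sf)\circ\Theta\big)\,\tilde u\,d\vol_{\hat g}
-\int\av{d\hat f,d\tilde u}_{\hat g}\,d\vol_{\hat g}.
\]
Subtract, integrate in $s$, and use $f(0,x)=\int\psi\,d\nu_t$. In terms of
$w(s,z)=\tilde u(s,\Theta_s^{-1}z)$, we find
\begin{equation}\label{e-duh}
\mathcal I\le C\int_0^t\!\!\int
\Big[\eta\big(|\partial_sf|\,w+|\nabla f||\nabla w|\big)+\beta|\nabla f|\,w\Big]dz\,ds .
\end{equation}

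\emph{Step 2: local averages.} For $(s,z)\in(0,t)\times\M$ and a small constant $c$,
set
\[
\sigma=\sqrt{t-s},\qquad\rho=c\min\{\sqrt s,\sigma\},\qquad
Q=Q(s,z)=(s-\rho^2,s)\times B(z,\rho).
\]
The preimage of $Q$ under $(s',z')\mapsto(s',\Theta_{s'}z')$ lies in a cylinder of
radius $C\rho$ with top center $(s,\Theta_s^{-1}z)$. Also
$\dd(z,\Theta_s^{-1}z)\le C\sqrt s$. For small $c$, Lemmas \ref{l-local} and
\ref{l-gauss} thus give
\begin{equation}\label{e-w}
\av{w}_Q+\rho\av{\nabla w}_Q\le C\,\Gamma_{a_1}(s,x,z).
\end{equation}

To treat $f$, let $\bar\psi$ be the mean of $\psi$ on $B(z,\sigma)$, and put
\[
G(s,z)=\int\Gamma_{a_1}(t-s,z,y)|\nabla\psi(y)|\,dy .
\]
Since $\dd$ is a geodesic distance comparable to that of $\M$, the $L^1$ Poincar\'e
inequality holds on its balls, with the same ball on both sides \cite{HK}. Hence
\begin{equation}\label{e-poinc}
\int_{B(z,n\sigma)}|\psi-\bar\psi|\le Cn^{m+1}\sigma\int_{B(z,n\sigma)}|\nabla\psi|,
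\qquad n=1,2,\dots
\end{equation}
Take $c$ so small that we can fix $a'$ with $a_1<a'<a_2/(1+c^2)$. For
$s'\in[s-\rho^2,s+\sigma^2/2]$ and $z'\in B(z,\sigma)$, Lemma \ref{l-gauss} gives
\[
|f(s',z')-\bar\psi|\le C\int\Gamma_{a'}(\sigma^2,z,y)|\psi(y)-\bar\psi|\,dy
\le C\sigma G(s,z).
\]
The last inequality follows by summing \eqref{e-poinc} with weights
$e^{-a'(n-1)^2/4}$. By the H\"older bound of Lemma \ref{l-local}, the oscillation of
$f$ on $(s-\rho^2,s+3\rho^2)\times B(z,2\rho)$ is at most
$C(\rho/\sigma)^{1/2}\sigma G(s,z)$. Constants solve the backward equation, so the
energy bounds of the same lemma yield
\begin{equation}\label{e-f}
\av{\nabla f}_Q+\rho\av{\partial_sf}_Q\le C(\sigma/\rho)^{1/2}G(s,z).
\end{equation}

\emph{Step 3: summation.} A point $(s',z')$, with associated radius $\rho'$, belongs
to $Q(s,z)$ whenever $s'<s<s'+\rho'^2/4$ and $\dd(z,z')<\rho'/2$. For these $(s,z)$,
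the radii $\rho$ and $\rho'$ are comparable. By Fubini's theorem we may therefore
replace the integrand in \eqref{e-duh} by its mean over $Q(s,z)$, at the cost of a
constant factor. On $Q(s,z)$ we have $\eta\le\eta(s)$ and $\beta\le\beta(s)$. The
Cauchy--Schwarz inequality, \eqref{e-w} and \eqref{e-f} give
\[
\mathcal I\le C\int_0^t\Big(\frac{\eta(s)}{\rho}+\beta(s)\Big)
\Big(\frac\sigma\rho\Big)^{1/2}\int\Gamma_{a_1}(s,x,z)G(s,z)\,dz\,ds .
\]
Since $\dd(x,y)^2/t\le\dd(x,z)^2/s+\dd(z,y)^2/(t-s)$ and $a<a_1$,
\[
\int\Gamma_{a_1}(s,x,z)\Gamma_{a_1}(t-s,z,y)\,dz\le C\,\Gamma_a(t,x,y).
\]
It remains to bound the time integral. On $(t/2,t)$ we have $\rho=c\sigma$, and the
contribution is at most $CE$. On $(0,t/2)$ it is at most
\[
C\int_0^{t/2}\Big(\frac{\eta(s)}{\sqrt s}+\beta(s)\Big)\Big(\frac ts\Big)^{1/4}ds
\le C\big(\sqrt t\,\eta(t/2)+t\,\beta(t/2)\big)\le CE,
\]
by monotonicity. This proves \eqref{e-goal}.
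\end{proof}

\subsection{Uniqueness and continuous dependence}

\begin{proof}[Proof of Theorem \ref{t-main}(ii)]
Let $\mu\ne\tilde\mu$ be two solutions starting from $\mu_0$. Move the time origin to
the end of the maximal initial interval on which they agree. Their flows agree at
that time, and
\[
W(t):=\max_{s\le t}W_p(\mu_s,\tilde\mu_s)>0\qquad\text{for }t>0 .
\]
By (H1), $Z=\tilde F-F$ satisfies $|\partial_tZ|\le L|Z|+LW$. Gronwall's lemma gives
$|\partial_tZ|\le Le^{LT}W$. So Lemma \ref{l-geom} applies with
$\eps(t)=Le^{LT}\int_0^tW$.

For small $t$, use Proposition \ref{p-stab} with $\eta=C\omega(\eps)$ and
$\beta=C\dot\eps$. We obtain
\[
W_p(\mu_t,\tilde\mu_t)\le CW_p(\nu_t,\Theta_t\#\tilde\nu_t)
+\sup|F_t\circ\Theta_t-\tilde F_t|
\le C\eps(t)+C\int_0^t\frac{\omega(\eps(s))}{\sqrt{t-s}}\,ds .
\]
The right-hand side is nondecreasing in $t$, so it also bounds $W(t)$. The term
$C\eps(t)\le CtW(t)$ can be absorbed for small $t$. Set
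\[
y(t)=\int_0^t\sqrt{t-s}\;\omega(\eps(s))\,ds,
\]
which is positive for $t>0$. We have shown that $\dot\eps\le C\dot y$, hence
$\eps\le Cy$. For any $\tau>0$, split the integral defining $\dot y$ according to
whether $t-s<\tau$. This gives
\[
2\dot y(t)\le2\sqrt\tau\,\omega(\eps(t))+\frac{y(t)}\tau
\le C\sqrt\tau\,\omega(y(t))+\frac{y(t)}\tau .
\]
The choice $\tau=(y/\omega(y))^{2/3}$ yields
$\dot y\le C\big(y\,\omega(y)^2\big)^{1/3}$. Therefore
$\int_0^{y(t)}(r\,\omega(r)^2)^{-1/3}dr\le Ct$, which contradicts \eqref{e-crit}.

Finally, let $\mu_0^n\to\mu_0$ in $\PP(\M)$. The compactness argument of Section
\ref{s-exist} applies to the corresponding solutions. Every limit point solves
\eqref{e-main} from $\mu_0$, so by uniqueness the whole sequence converges.
\end{proof}

For the same reason, under \eqref{e-crit} the scheme of Section \ref{s-exist}
converges without extracting a subsequence.

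\section{EXAMPLES OF NON-UNIQUENESS}\label{s-ex}

In this section, we assume that the integral in \eqref{e-crit} is finite and prove
Theorem \ref{t-main}(iii). We build two prescribed motions of $\M$ whose velocities
differ by at most a constant times the $W_1$ distance between their signals. A single
Lipschitz feedback then generates both. For convenience the time interval is
$[-T/2,T/2]$. The two motions separate at time $0$.

\subsection{A wrinkled manifold}

Let $k_j=2^j$. The function $\kappa(r)=\omega(r)/r$ is nonincreasing, and our
assumption reads $\int_0^\infty\kappa(e^{-\ell})^{-2/3}d\ell<\infty$. Let $\ell_j$ be
the length of the interval $\{\ell>0:\kappa(e^{-\ell})<k_j^3\}$. By Fubini's theorem,
$\sum_jk_j^{-2}\ell_j<\infty$. Define $n_0=1$ and $n_j=k_j^4e^{\ell_j}n_{j-1}$. Then
\begin{equation}\label{e-scales}
\omega(r)\ge k_j^3r\quad\text{for }r\le1/n_j,\qquad
\sum_jk_j^{-2}\log\frac{n_{j+2}}{n_{j+1}}<\infty .
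\end{equation}
Set
\[
\vartheta(x_1)=\sum_{i\ge1}\frac{k_i^3}{n_i}\sin(n_ix_1),\qquad
(\gamma_1,\gamma_2)(x_1)=\int_0^{x_1}(\cos\vartheta,\sin\vartheta).
\]
We have $|\vartheta|\le1$. For $1/n_{j+1}<r\le1/n_j$, the oscillation of $\vartheta$
on an interval of length $r$ is at most
\[
\sum_{i\le j}k_i^3r+2\sum_{i>j}k_i^3/n_i\le Ck_j^3r\le C\omega(r).
\]
Hence $\gamma_1$, $\gamma_2$ and $\gamma_1^{-1}$ are of class $C^{1,\omega}$. The map
\[
Y(x)=(\gamma_1(x_1),x_2,\dots,x_m,\gamma_2(x_1),0,\dots,0),\qquad x\in\R^m,
\]
is an isometric parametrization of the graph of a $C^{1,\omega}$ function
$h_1:\R^m\to\R^{d-m}$, with $h_1(0)=0$.

Choose Euclidean coordinates $y=(y',y'')\in\R^m\times\R^{d-m}$ in which $\M$ is, near
the origin, the graph of a smooth $h_0$ with $h_0(0)=0$. Let $\zeta_0$ be a cutoff
with small support, equal to $1$ near $0$. For negative times, both motions use the
$C^{1,\omega}$ field
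\[
v_-(y)=\tfrac2T\big(0,\ \zeta_0(y')(h_1-h_0)(y')\big).
\]
At time $0$, the manifold coincides with $Y(\R^m)$ in a ball $U$ around the origin.
We use $x$ as a coordinate on the corresponding part of $\M$. From now on $dx$,
$\nabla$ and $\Delta$ are Euclidean in this coordinate.

For positive times, the \emph{first motion} is at rest. Its metric is
$g_{ab}=\delta_{ab}$ in the chart.

\subsection{Modulation of the wrinkles}

By \eqref{e-scales}, the times
\[
t_j=\sum_{i\ge j}3k_i^{-2}\log(n_{i+2}/n_{i+1})
\]
are finite and decrease to $0$. Let $I_j=[t_{j+1},t_j]$, so that
$k_j^2|I_j|\to\infty$. Define the continuous increasing function
\[
\eps(t)=n_{j+1}^{-3}\,e^{-k_j^2(t_j-t)}\quad\text{on }I_j,\qquad\eps(0)=0 .
\]
Let $\theta_i(t)$ be the continuous function that equals $1$ on $I_{i+1}\cup I_i$, is
affine on $I_{i+2}$ and on $I_{i-1}$, and vanishes elsewhere. Let $\zeta$ be a cutoff
supported in $U$ and equal to $1$ near $0$. Take a nonzero $\chi\in C_c^\infty(\R^m)$
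supported where $\zeta\circ Y=1$. Let $\vartheta_i$ be the sum of the terms of
$\vartheta$ with index less than $i$. Set
\begin{gather*}
N_i=-\sin\vartheta_i\,e_1+\cos\vartheta_i\,e_{m+1},\qquad
z_i=\chi(x)\cos(k_ix_1)\cos(n_ix_1),\\
Z_t=\eps(t)\sum_{i\ge2}\theta_i(t)\,z_iN_i .
\end{gather*}
On $I_j$, only the indices $j-2\le i\le j+1$ contribute, and
$|\dot\theta_i|\le Ck_j^2$. Also $\|z_iN_i\|_{C^l}\le Cn_i^l$ for $l=0,1,2$. Since
$\eps\le n_{j+1}^{-3}$ on $I_j$, we have there
\begin{equation}\label{e-Z}
|Z_t|+|\nabla Z_t|^2\le C\eps,\qquad|\partial_tZ_t|\le Ck_j^2\eps,\qquad
\|\partial_tZ_t\|_{C^2}\le C .
\end{equation}

Extend $Z_t$ to $\R^d$ by
$\bar Z_t(y)=\zeta(y)Z_t(\gamma_1^{-1}(y_1),y_2,\dots,y_m)$. For a small $t_*>0$, the
maps $\Id+\bar Z_t$, $0\le t\le t_*$, are diffeomorphisms. They form the flow of
\[
v_+(t,\cdot)=\partial_t\bar Z_t\circ(\Id+\bar Z_t)^{-1}.
\]
By \eqref{e-Z}, this field is bounded and of class $C^{1,\omega}$, uniformly in $t$,
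and
\begin{equation}\label{e-vplus}
\|v_+(t)\|_\infty\le Ck_j^2\eps(t)\quad\text{on }I_j .
\end{equation}
The \emph{second motion} follows $v_+$ on $(0,t_*]$ and is at rest afterwards.

We compute its metric $\tilde g$, which is induced by $Y+Z_t$ in the chart and equals
$g$ outside the support of $\chi$. For $a\ge2$, the vector $\partial_aY=e_a$ is
orthogonal to all derivatives of $Z_t$. For $a=1$,
\[
\partial_1Y\cdot\partial_b(z_iN_i)=\partial_bz_i\,\sin(\vartheta-\vartheta_i)
-\delta_{1b}\,z_i\,\vartheta_i'\cos(\vartheta-\vartheta_i).
\]
From $n_i\ge k_i^4n_{i-1}$ we get
\begin{gather*}
\sin(\vartheta-\vartheta_i)=n_i^{-1}\big(k_i^3\sin(n_ix_1)+O(k_i)\big),\qquad
\cos(\vartheta-\vartheta_i)=1+O(k_i^{-2}).
\end{gather*}
Moreover $\partial_1z_i=-n_i\chi\cos(k_ix_1)\sin(n_ix_1)+O(k_i)$, the other derivatives
of $z_i$ are bounded, and $|\vartheta_i'|\le k_i^3$. Hence, on $I_j$, the metric
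$\tilde g$ and its volume density $\tilde J$ satisfy
\begin{equation}\label{e-metric}
\tilde g=g-2\eps q\,dx_1^2+O(k_j\eps),\qquad\tilde J=1-\eps q+O(k_j\eps),
\end{equation}
where
\[
q=\chi\sum_i\theta_i\cos(k_ix_1)
\big[k_i^3\sin^2(n_ix_1)+\vartheta_i'\cos(n_ix_1)\big]=O(k_j^3).
\]
Thus a displacement of size $\eps$ changes the metric at order $k_j^3\eps$.

\subsection{Separation of the two signals}

Let $\nu,\tilde\nu$ be the heat flows of the two motions, started from $\mu_0$ at time
$-T/2$. Let $\mu,\tilde\mu$ be their push-forwards to $\R^d$. They agree up to time
$0$. On $[0,t_*]$, the density $\tilde u$ of $\tilde\nu$ is bounded in $H^1(\M)$ and
bounded below by a positive constant, because diffusion has already acted for a time
$T/2$.

\begin{lemma}\label{l-sep}
There is $c>0$ such that $W_1(\mu_t,\tilde\mu_t)\ge c\,k_j^2\eps(t)$ for all large $j$
and all $t\in I_j$.
\end{lemma}

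\begin{proof}
Fix $t\in I_j$ and write $k=k_j$. All constants are independent of $j$ and $t$.

We start with an upper bound. The function $\eps(s)e^{-k^2s}$ is constant on $I_j$. It
increases on each $I_l$ with $l>j$, by a total factor of at least
$(n_{l+2}/n_{l+1})^{9/4}\ge8$. Hence
\[
k_i^3\eps(s)\le8k^3\eps(t)e^{-k^2(t-s)}\qquad\text{for }s\in I_i,\ s\le t,\ i\ge j .
\]
By \eqref{e-metric}, Proposition \ref{p-stab} applies with $p=1$, $\Theta=\Id$,
$\beta=0$ and $\eta(s)=Ck^3\eps(t)e^{-k^2(t-s)}$. It gives
\begin{equation}\label{e-upper}
W_1(\nu_s,\tilde\nu_s)\le Ck^2\eps(t),\qquad0\le s\le t .
\end{equation}

For the lower bound, set
\[
f=k^{-1}\chi\cos(kx_1),\qquad S(s)=\int f\,d(\nu_s-\tilde\nu_s).
\]
Then $|\nabla f|\le C$ and $\Delta f=-k^2f+f_1$, with $|f_1|\le C$ and
$|\nabla f_1|\le Ck$. For a.e.\ $s\in[t_{j+2},t]$, the two heat equations give
\begin{align*}
\frac d{ds}\int f\,d\nu_s&=\int\Delta f\,d\nu_s,\\
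\frac d{ds}\int f\,d\tilde\nu_s&=\int\Delta f\,d\tilde\nu_s
+\int\Delta f\,\tilde u\,(1-\tilde J)\,dx+O(k^3\eps(t)).
\end{align*}
In the second line we used \eqref{e-metric} and the $H^1$ bound on $\tilde u$. By
\eqref{e-upper}, $\int f_1\,d(\nu_s-\tilde\nu_s)=O(k^3\eps(t))$. Subtracting and using
\eqref{e-metric} again,
\begin{equation}\label{e-S}
\dot S+k^2S=k\,\eps(s)\int\chi\cos(kx_1)\,q\,\tilde u\,dx+O(k^3\eps(t)).
\end{equation}

For these times $\theta_j=1$, and only indices with $|i-j|\le2$ occur in $q$. Expand
the products of trigonometric functions, recalling that
$\vartheta_i'=\sum_{l<i}k_l^3\cos(n_lx_1)$. We get a finite sum
\[
\chi\cos(kx_1)\,q=\chi^2\Big(\frac{k^3}4+\sum_\lambda c_\lambda\cos(\lambda x_1)\Big),
\qquad\sum_\lambda|c_\lambda|\le Ck^3 .
\]
The constant term comes from $k^3\cos^2(kx_1)\sin^2(n_jx_1)$. The other frequencies are
the nonzero numbers among $|k_i\pm k|$, and the numbers $2n_i\pm k_i\pm k$ and
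$n_i\pm n_l\pm k_i\pm k$ with $l<i$. For large $j$ they are all at least $k/2$. Since
$\chi^2\tilde u$ is bounded in $H^1$, one integration by parts shows that the integral
in \eqref{e-S} equals $\frac14k^3\int\chi^2\tilde u\,dx+O(k^2)$.

Also $\eps(s)\ge\eps(t)e^{-4k^2(t-s)}$ on $[t_{j+2},t]$. So on that interval
\[
\dot S+k^2S\ge\big(c\,k^4e^{-4k^2(t-s)}-Ck^3\big)\eps(t).
\]
Multiply by $e^{-k^2(t-s)}$ and integrate. We have $|S(t_{j+2})|\le Ck^2\eps(t)$ by
\eqref{e-upper}, and $k^2(t-t_{j+2})\ge k^2|I_{j+1}|\to\infty$. Therefore
\[
S(t)\ge\big(c/5-o(1)\big)k^2\eps(t)\qquad\text{as }j\to\infty,
\]
uniformly in $t\in I_j$.

Finally, the embedding of the first motion is bi-Lipschitz, and the second one is
within $C\eps(t)$ of it. Thus $W_1(\mu_t,\tilde\mu_t)\ge C^{-1}S(t)-C\eps(t)$, which
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}(iii)]
Decrease $t_*$ so that Lemma \ref{l-sep} applies on $(0,t_*]$. For
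$\sigma\in\PP_c(\R^d)$, define
\[
v[\sigma](t,y)=
\begin{cases}
v_-(y),&t\le0,\\[2pt]
\min\Big\{1,\dfrac{W_1(\sigma,\mu_t)}{W_1(\tilde\mu_t,\mu_t)}\Big\}\,v_+(t,y),
&0<t\le t_*,\\[6pt]
0,&t>t_* .
\end{cases}
\]
The scalar factor lies in $[0,1]$. So $v$ is bounded, is uniformly Lipschitz in $y$,
and satisfies (H2). By \eqref{e-vplus} and Lemma \ref{l-sep},
\[
\|v_+(t)\|_\infty\le CW_1(\tilde\mu_t,\mu_t),\qquad0<t\le t_* .
\]
Hence $v$ is uniformly Lipschitz in $\sigma$ for $W_1$, and (H1) holds for every $p$.
On $(0,t_*]$ we have $v[\mu_t]=0$ and $v[\tilde\mu_t]=v_+$. Thus $\mu$ and $\tilde\mu$
both solve \eqref{e-main} with the given initial measure. They are distinct by Lemma
\ref{l-sep}.
\end{proof}

\section*{CONCLUSION}

We studied the growth-diffusion model of \cite{RPYP} with feedback from the signal to
the shape, for arbitrary initial probability measures on a smooth closed connected
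manifold. Under (H1)--(H2), solutions exist globally. Condition \eqref{e-crit} is
necessary and sufficient for uniqueness throughout this class of fields. It reflects
a feedback of order $3/2$ in time: one integration leads from the velocity to the
shape, and half an integration leads from the metric to the signal.

Three questions are not answered here. Our existence proof uses (H2) for some modulus,
and does not cover fields satisfying (H1) alone. Our examples of non-uniqueness depend
explicitly on time, as the hypothesis of \cite{RPYP} allows, and we have not shown
that \eqref{e-crit} is necessary for autonomous fields. Finally, reaction terms remain
to be included.

\begin{thebibliography}{99}

\bibitem{AES} A. Alphonse, C. M. Elliott, B. Stinner, On some linear parabolic PDEs on
moving hypersurfaces, \emph{Interfaces Free Bound.} 17 (2015), 157--187.

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces
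and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Aro} D. G. Aronson, Bounds for the fundamental solution of a parabolic
equation, \emph{Bull. Amer. Math. Soc.} 73 (1967), 890--896.

\bibitem{CHQZ} Z.-Q. Chen, Y. Hu, Z. Qian, W. Zheng, Stability and approximations of
symmetric diffusion semigroups and kernels, \emph{J. Funct. Anal.} 152 (1998), 255--280.

\bibitem{CK} R. Colombo, A. Kumar, Sharpness of the Osgood criterion for the continuity
equation with divergence-free vector fields, arXiv:2601.12096, 2026.

\bibitem{CDS} S. Conti, C. De Lellis, L. Sz\'ekelyhidi Jr., $h$-principle and rigidity
for $C^{1,\alpha}$ isometric embeddings, in \emph{Nonlinear Partial Differential
Equations}, Abel Symp. 7, Springer, 2012.

\bibitem{Dav} E. B. Davies, Explicit constants for Gaussian upper bounds on heat
kernels, \emph{Amer. J. Math.} 109 (1987), 319--333.

\bibitem{Gri} G. Gripenberg, Unique solutions of some Volterra integral equations,
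\emph{Math. Scand.} 48 (1981), 59--67.

\bibitem{HK} P. Haj{\l}asz, P. Koskela, Sobolev met Poincar\'e, \emph{Mem. Amer. Math.
Soc.} 145 (2000), no. 688.

\bibitem{HACY} D.-N. Hsieh, S. Arguill\`ere, N. Charon, L. Younes, Diffeomorphic shape
evolution coupled with a reaction-diffusion PDE on a growth potential, \emph{Quart.
Appl. Math.} 80 (2022), 23--52.

\bibitem{KKM} V. Konakov, A. Kozhina, S. Menozzi, Stability of densities for perturbed
diffusions and Markov chains, arXiv:1506.08758, 2015.

\bibitem{Led} M. Ledoux, On optimal matching of Gaussian samples, \emph{Zap. Nauchn.
Sem. POMI} 457 (2017), 226--264.

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations},
World Scientific, 1996.

\bibitem{Myd} W. Mydlarczyk, The existence of nontrivial solutions of Volterra
equations, \emph{Math. Scand.} 68 (1991), 83--88.

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954),
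383--396.

\bibitem{Pey} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and
localization of Wasserstein distance, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018),
1489--1501.

\bibitem{PRBP} N. Pouradier Duteil, F. Rossi, U. Boscain, B. Piccoli, Developmental
Partial Differential Equations, arXiv:1508.04648, 2015.

\bibitem{RPYP} F. Rossi, N. Pouradier Duteil, N. Yakoby, B. Piccoli, Control of
reaction-diffusion equations on time-evolving manifolds, arXiv:1605.05225, 2016.

\end{thebibliography}
\end{document}
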